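# The Minimax Regret of Active Learning in Linear Models with Unknown Noise Levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much accuracy is lost when $n$ measurements must be allocated among $K$ arms whose variances are unknown. The means follow a linear model, the loss is a convex criterion of the true mean squared error, and the noise is only known to satisfy a tail condition. Apart from one degenerate family of problems, the minimax regret against the best design for the true variances is of order $n^{-1}\min_m\{\omega(h(m))+m/n\}$, with no logarithmic gap. Here $\omega$ is the modulus of continuity of the optimal loss as a function of the variances, and $h(m)$ is the variance that the noise can hide from $m$ samples. An unbiased strategy attains this rate, and the lower bound holds for all strategies and estimators. For uniform estimation of the means under bounded noise, the result is a dichotomy. The rate $n^{-3/2}$ conjectured for unrelated arms is correct when the arms lie on linearly independent lines. In every other linear model the rate is $n^{-4/3}$.

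**Keywords:** Bandit Theory, Active Learning, Optimal Experimental Design

## 1. Introduction

A laboratory wants to determine several quantities and can run $K$ tests, each measuring a known linear combination of them. Some tests are very repeatable and others are not. If the noise levels were known, the theory of optimal design [16] would say how to divide $n$ runs among the tests and how to weight the results. In practice the noise levels must be learned from the same runs, and the most valuable tests are the hardest to assess. A test that has returned the same value a hundred times may be noiseless, or it may fail badly once in a thousand runs. We ask how much accuracy this ignorance costs.

Antos, Grover and Szepesvári [1] posed the question for a bandit whose means are unrelated. Their loss is the largest mean squared error over the arms, and their regret is its excess over the best allocation for the true variances. They proved a bound $\tilde O(n^{-3/2})$ and conjectured that the rate is optimal. Carpentier, Lazaric, Ghavamzadeh, Munos, Auer and Antos [7] obtained explicit bounds of this order with upper-confidence strategies. Except for Gaussian arms, these bounds diverge as the smallest optimal proportion $\lambda_{\min}$ tends to zero. The authors asked whether this dependence is intrinsic, how the shape of the distributions matters, and what lower bounds hold.

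Much of the later work studies a surrogate loss, in which the random number of pulls $T_k$ is inserted into the formula $\sigma_k^2/T_k$. Under adaptive sampling this is in general not the error of the estimate. For the surrogate, Aznag, Cummings and Elmachtoub [3, 4] removed $\lambda_{\min}$ and proved lower bounds. In stratified sampling, the surrogate regret has order $n^{-4/3}$ up to logarithms [8], while the distribution-free bound of [9] on the true regret is $\tilde O(n^{-7/6})$. For A-optimal design with more arms than parameters, Fontaine et al. [12] placed the surrogate regret between $n^{-3/2}$ and $\tilde O(n^{-5/4})$, with constants that depend on the variances. Mukherjee et al. [14] treat variances that follow a parametric model and are bounded below.

This paper gives one formula for the true minimax regret when the variances are unstructured. Its contributions are the following.

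- We introduce a strategy, C-AS, whose regret bound has a universal constant. The bound holds for every linear model, convex criterion and tail class, with no lower bound on the variances (Theorem 1).
- We prove a matching lower bound for every fixed problem, except those in which all useful arms measure the same number (Theorem 2).
- For the loss of [1, 7], the minimax regret over all estimators has order $(K/n)^{3/2}$ for bounded arms and $(K/n)^{3/2}\sqrt{\log(n/K)}$ for sub-Gaussian arms (Theorem 3). Thus $\lambda_{\min}$ can be removed, but the tails change the rate.
- We classify the standard criteria (Corollary 2). Adding to two unrelated arms a third arm with mean $\mu_1+\mu_2$ already changes the rate from $n^{-3/2}$ to $n^{-4/3}$. The slower rate is also the true one for A-optimal design and stratified sampling.

## 2. Preliminaries

Arm $k\in\{1,\dots,K\}$ has a known nonzero feature vector $x_k\in\mathbb R^d$, and these vectors span $\mathbb R^d$. A pull of arm $k$ returns an independent sample with mean $\mu_k=x_k^\top\theta$ and variance $\sigma_k^2$. A strategy $\mathcal A$, possibly randomized, makes $n$ adaptive pulls and returns an estimate $\hat\theta$.

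**Loss.** Fix a compact set $\mathcal W$ of positive semidefinite matrices that contains a nonzero matrix. Write $\|a\|_W^2=a^\top Wa$ and
$$\Phi(V)=\max_{W\in\mathcal W}\operatorname{tr}(WV),\qquad L_n(\mathcal A)=\sup_{W\in\mathcal W}\mathbb E\|\hat\theta-\theta\|_W^2 .$$
A *problem* consists of the features and $\Phi$. The main examples are these:

- The *uniform* (G-optimal) loss has $\mathcal W=\{x_kx_k^\top\}_k$. With $x_k=e_k$ it is the loss of [1, 7].
- The A-optimal loss has $\Phi=\operatorname{tr}$.
- The E-optimal loss has $\mathcal W=\{ww^\top:\|w\|=1\}$.
- A single target $w^\top\theta$, as in stratified sampling, has $\mathcal W=\{ww^\top\}$.

**Oracle.** For $I\in(0,\infty)^K$ let $V(I)=(\sum_kI_kx_kx_k^\top)^{-1}$. If arm $k$ is pulled $\sigma_k^2I_k$ times, weighted least squares has covariance $V(I)$. Ignoring rounding, the best static design therefore has loss $F(\sigma^2)/n$, where
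$$F(p)=\inf\{\langle p,I\rangle:\ I\in(0,\infty)^K,\ \Phi(V(I))\le1\},\qquad p\in[0,\infty)^K .$$
In [1, 7], $F(p)=\sum_kp_k$. The function $F$ is concave, nondecreasing and positively homogeneous. Let $\bar F=F(\mathbf 1)>0$ and
$$\omega(\eta)=\sup_{p\in[0,1]^K}\{F(p+\eta\mathbf 1)-F(p)\}.$$
Then $\omega$ is nondecreasing, and
$$\omega(\eta)\ge\eta\bar F,\qquad \omega(1)\le2\bar F,\qquad \omega(t\eta)\le t\,\omega(\eta)\quad(t\ge1).\tag{1}$$

**Assumption 1 (Tail class).** A convex function $\psi:[0,\infty)\to[0,\infty]$ is known, with $\psi(0)=0$ and $\{\psi\le1\}=[0,1]$. The centered noise $\varepsilon$ of every arm satisfies $\mathbb E\,\psi(\varepsilon^2)\le1$.

By Jensen's inequality, $\sigma_k^2\le1$. For integers $m\ge1$ define
$$b(m)=\sup\{u:\psi(u)\le m\},\qquad h(m)=b(m)/m .$$
Up to a constant, $h(m)$ is the largest variance that an event of probability $1/m$ can carry. The function $b$ is nondecreasing, $h$ is nonincreasing by convexity, and $1/m\le h(m)\le1$. Three cases are of particular interest:

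- Noise bounded by $1$ has $h(m)=1/m$.
- Sub-Gaussian noise, $\psi(u)=2^u-1$, has $h(m)=\log_2(1+m)/m$.
- The moment condition $\mathbb E|\varepsilon|^\alpha\le1$ with $\alpha\ge2$ has $h(m)=m^{2/\alpha-1}$.

**Regret.** Let $R_n(\mathcal A)$ be the supremum of $L_n(\mathcal A)-F(\sigma^2)/n$ over all $\theta$ and all noise laws satisfying Assumption 1. Let $R_n^*=\inf_{\mathcal A}R_n(\mathcal A)$. We will show that $nR_n^*$ is of the order of
$$\Delta_n=\min_{m\ge1}\Big\{\omega(h(m))+\frac{\bar FKm}{n}\Big\}.\tag{2}$$
The second term is the cost of checking every arm $m$ times. The first is the cost of the variance that such a check can miss. Expressing a minimax rate through a modulus of continuity is in the spirit of Donoho and Liu [11].

## 3. Allocation Strategy Based on Independent Calibration

The *Calibrated Allocation Strategy* (C-AS) keeps two estimates of each variance. An optimistic estimate chooses the design. This favors arms whose variance is underestimated, so a second, independent estimate sets the sampling probabilities. The second estimate only has to be right on average, which is why no confidence logarithm appears.

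### 3.1. The C-AS Algorithm

The only tuning parameter is an integer $m\ge1$. Put $\eta=2h(m)$. A *round* consists of five pulls $Y_1,\dots,Y_5$ of one arm, with average $\bar Y$. If the round is *recorded*, the numbers
$$U=1+\min\Big\{m,\frac{(Y_1-Y_2)^2}{2\eta}\Big\},\qquad U'=1+\min\Big\{m,\frac{(Y_3-Y_4)^2}{2\eta}\Big\},\qquad Y_5$$
are appended to three lists kept for that arm.

An arm is at *level* $i\ge0$ when its number of recorded rounds lies in $[2^im,2^{i+1}m)$. Let $\bar U_i$, $\bar U_i'$ and $\hat\mu_i$ be the averages of the first $2^im$ entries of its three lists, and set
$$\hat z_i=\min\{\bar U_i,\,1+1/\eta\},\qquad \ell_i=\hat z_i-\tfrac12(2^{-i}\hat z_i)^{3/4},\qquad s_i=\bar U_i'+25 .\tag{3}$$
Both $\ell_i$ and $s_i$ estimate the variance in units of $\eta$. With an arm index, $\ell_k$, $s_k$ and $\hat\mu_k$ denote the values for arm $k$ at its current level.

> **Input:** $m$.
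>
> **Initialize:** play and record $m$ rounds on each arm.
>
> **For** $t=1,\dots,N$, where $N=\lfloor n/5\rfloor-Km$:
>
> 1. As a measurable function of $\ell$ alone, choose $I\in(0,\infty)^K$ with $\Phi(V(I))\le1$ and $\langle\ell,I\rangle\le F(\ell)+\bar F$. Put $v_k=I_kV(I)x_k$.
> 2. Put $\bar\lambda_k=\ell_kI_k/\langle\ell,I\rangle$, $\ r_k=\max\{s_kI_k,\ \langle s,I\rangle\bar\lambda_k\}$ and $\lambda_k=r_k/\sum_jr_j$.
> 3. Toss a fair coin. Draw $k_t$ from $\bar\lambda$ on heads and from $2\lambda-\bar\lambda$ on tails.
> 4. Play a round on $k_t$ and set $\tilde\theta_t=\sum_kv_k\hat\mu_k+v_{k_t}(\bar Y-\hat\mu_{k_t})/\lambda_{k_t}$.
> 5. Record the round if the coin showed heads.
>
> **Output:** $\hat\theta=N^{-1}\sum_t\tilde\theta_t$.

*Figure 1: The C-AS algorithm.*

Since $\sum_jr_j\le2\langle s,I\rangle$, we have $\lambda\ge\bar\lambda/2$. Step 3 is therefore well defined, and $k_t$ has law $\lambda$. Step 1 is an offline convex design problem, which needs to be solved again only when a level changes.

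Several ingredients are borrowed. Designing with lower estimates of the variances appears in [12]. A bonus that becomes negligible at a prescribed sample size is the idea behind MOSS [2]. Setting a sample size from an independent variance estimate goes back to Stein [18]. The estimates $\tilde\theta_t$ use augmented inverse probability weighting [17], and averaging such martingale terms is standard in adaptive experiments (see, e.g., [10]).

### 3.2. Regret Bound and Discussion

We first bound the error of the individual rounds. In this section and in Appendix A, $C$ denotes universal constants.

**Lemma 1.** *Under Assumption 1, each $\tilde\theta_t$ has conditional mean $\theta$ given the past. For every $W\in\mathcal W$ and $N'\le N$,*
$$5\sum_{t\le N'}\mathbb E\|\tilde\theta_t-\theta\|_W^2\le N'F(\sigma^2)+CN'\omega(h(m))+C\bar FKm .$$

*Proof.* See Appendix A.2. ∎

**Theorem 1.** *For every problem, every $\psi$ and every $n\ge20Km$, C-AS is unbiased and*
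$$R_n(\text{C-AS})\le\frac Cn\Big(\omega(h(m))+\frac{\bar FKm}n\Big).$$
*In particular, $R_n^*\le C\Delta_n/n$ for all $n\ge20K$.*

**Corollary 1.** *There is a strategy that does not know the budget and has regret at most $C\Delta_n/n$ at every $n\ge20K$.*

*Proof.* Both statements are proved in Appendix A.3. ∎

**Remark 1.** In the setting of [7], $\bar F=K$ and $\omega(\eta)=K\eta$. For sub-Gaussian arms the bound is $C(K/n)^{3/2}\sqrt{\log(n/K)}$. The leading term for the B-AS algorithm of [7] is of order $K^2(\log n)^2/(\lambda_{\min}n^{3/2})$.

**Remark 2.** The algorithms of [1, 7] return empirical means, and C-AS does not. The lower bounds below apply to both kinds of output.

## 4. Lower Bounds

### 4.1. A Matching Bound for Each Problem

A *basis* is a set $B$ of $d$ arms with linearly independent features. Its dual vectors $(u_j)_{j\in B}$ are defined by $x_i^\top u_j=\mathbb I\{i=j\}$ for $i,j\in B$. We write $F_B$ for the function $F$ of the problem restricted to $B$.

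An arm $j\in B$ is *essential* if $\Phi(u_ju_j^\top)>0$. The function $F_B$ depends only on the essential coordinates. A problem is *scalar* if no basis has two essential arms.

**Theorem 2.** *For every problem that is not scalar, there are $c>0$ and $n_0$, depending only on the features and $\Phi$, such that for every $\psi$ and all $n\ge n_0$,*
$$c\,\frac{\Delta_n}n\le R_n^*\le C\,\frac{\Delta_n}n .$$

*Proof.* See Appendix C.3. ∎

**Remark 1.** In a scalar problem all useful arms measure multiples of one number (see Proposition 1(iii) below). The task is then to find the least noisy of them, which is an ordinary bandit problem [15]. The uniform, A-optimal and E-optimal losses are never scalar when $d\ge2$.

**Remark 2.** Together with Proposition 1(i), the theorem shows that $nR_n^*\to0$ exactly when $h(m)\to0$, that is, when $\psi(u)/u\to\infty$. A bound on the variances alone is not enough to match the oracle uniformly.

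**Remark 3.** The proof uses noiseless arms, but requiring positive variances does not change $R_n(\mathcal A)$. Let each noiseless arm add a random sign with probability $\epsilon$. The loss is then at least $(1-\epsilon)^n$ times what it was, and the oracle loss converges as $\epsilon\to0$.

### 4.2. Dependence on the Number of Arms

For unrelated arms, Theorem 1 is also sharp in $K$.

**Theorem 3.** *Let $K=d\ge2$ and $x_k=e_k$. Let the loss be the $\ell_q$ norm of the vector of mean squared errors, $1\le q\le\infty$. Put $\gamma=q/(q+1)$, with $\gamma=1$ for $q=\infty$. There is a universal $C$ such that, for every $\psi$ and $n\ge CK$,*
$$R_n^*\asymp\frac{K^{1/\gamma}}n\min_{m\ge1}\Big\{h(m)^\gamma+\frac{Km}n\Big\},$$
*with universal constants.*

*Proof.* See Appendix C.3. ∎

**Remark.** The case $q=\infty$ gives the two rates announced in the introduction. For bounded noise the hard instances take values in $[-1/2,1/2]$, so after a shift the result also holds for arms supported on $[0,1]$.

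The proof uses $\Phi$ only on diagonal matrices. It therefore also covers stratified sampling with $K$ equal weights, which on such matrices is the case $q=1$ divided by $K^2$. The true minimax regret there has order $K^{1/3}n^{-4/3}$ for bounded noise. Sub-Gaussian noise adds a factor $(\log(n/K))^{1/3}$.

## 5. Classification of the Rates

It remains to compute $\omega$. Call a problem *coupled* if there are a basis $B$, distinct $j,k\in B$ and $W\in\mathcal W$ with
$$\|u_j\|_W^2=\Phi(u_ju_j^\top)>0,\qquad\|u_k\|_W>0.\tag{4}$$
In words, a target that suffers most from noise in arm $j$ also depends on arm $k$. In this section constants may depend on the problem.

**Proposition 1.** *Let $0<\eta\le1$.*

1. *Every problem has $\omega(\eta)\le C\sqrt\eta$.*
2. *Every coupled problem has $\omega(\eta)\asymp\sqrt\eta$.*
3. *Suppose the problem is not coupled, and let $B$ be any basis. Then each feature is parallel to that of an essential arm of $B$, or lies in the span of the inessential ones. Moreover $F(p)=F_B(\tilde p)$, where $\tilde p_j=\min\{p_k/\kappa^2:x_k=\kappa x_j\}$.*

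We refer to these parts as (i), (ii) and (iii).

*Proof.* See Appendix B. ∎

**Corollary 2.** *Let $d\ge2$.*

- *For the uniform loss, $\omega(\eta)\asymp\eta$ if the features lie on $d$ lines through the origin. Otherwise $\omega(\eta)\asymp\sqrt\eta$.*
- *For the E-optimal loss, the same holds with $d$ orthogonal lines.*
- *For the A-optimal loss, and for every single-target problem that is not scalar, $\omega(\eta)\asymp\sqrt\eta$.*

*In each case the order of $R_n^*$ is as follows.*

| Noise | $\omega(\eta)\asymp\eta$ | $\omega(\eta)\asymp\sqrt\eta$ |
|---|---|---|
| bounded | $n^{-3/2}$ | $n^{-4/3}$ |
| sub-Gaussian | $n^{-3/2}(\log n)^{1/2}$ | $n^{-4/3}(\log n)^{1/3}$ |
| moment of order $\alpha\ge2$ | $n^{-1-(\alpha-2)/(2\alpha-2)}$ | $n^{-1-(\alpha-2)/(3\alpha-2)}$ |

*Proof.* For the first two losses every basis arm is essential. If the problem is not coupled, Proposition 1(iii) puts the features on $d$ lines. For the E-optimal loss, the failure of (4) with $W=u_ju_j^\top/\|u_j\|^2$ also makes these lines orthogonal. Conversely, in these configurations $F(p)$ is a linear combination of the $\tilde p_j$, so it is Lipschitz.

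When $\mathcal W$ is a singleton, any two essential arms of a basis satisfy (4). The table follows from Theorem 2 by balancing the two terms in (2). ∎

**Remark.** Suppose the arms measure differences of node values along the edges of a connected simple graph with at least three nodes, one of which has value zero. Under the uniform loss and bounded noise, the regret has order $n^{-3/2}$ if the graph is a tree and $n^{-4/3}$ if it has a cycle.

## 6. Conclusions and Open Questions

The cost of not knowing the noise levels is governed by two functions. The geometry and the criterion enter through $\omega$, and the shape of the noise enters through $h$. The rate $n^{-3/2}$ of [1, 7] is optimal for unrelated bounded arms and can be attained without $\lambda_{\min}$. It is the fastest rate that a non-scalar problem can have, and it is lost when the arms are coupled or the tails are unbounded.

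Three questions remain open.

- *Uniformity in the design.* The constant in Theorem 1 is universal. Outside Theorem 3, the constant in the lower bound depends on the problem. We do not have a characterization that is uniform over ill-conditioned designs.
- *Empirical means.* Our analysis does not decide whether B-AS itself has a regret bound free of $\lambda_{\min}$.
- *Other criteria.* The D-optimal criterion is not convex in the error matrix and is not covered.

## Appendix A. Regret Bound for the C-AS Algorithm

### A.1. Basic Tools

We use the following classical fact [6]. For any positive weights, the weighted least squares solution is a convex combination of the solutions of the nonsingular $d\times d$ subsystems. Consequently, the vectors $v_k=I_kV(I)x_k$ are bounded uniformly in $I$. They also satisfy
$$\sum_kv_kx_k^\top=\mathrm{Id},\qquad\sum_kv_kv_k^\top/I_k=V(I).\tag{5}$$

Fix an arm and drop its index. Regard its three lists as independent infinite i.i.d. sequences drawn in advance. Define
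$$z=\mathbb EU,\qquad y_i=2^{-i}z,\qquad D_i=|\ell_i-z|+\sqrt{y_i},$$
$$g_i=s_i+|s_i-\ell_i|,\qquad Q_i=\frac{\sigma^2+5(\hat\mu_i-\mu)^2}\eta .$$

**Lemma 2.**

*(a) We have $\max\{1,\sigma^2/\eta\}\le z\le1+\sigma^2/\eta$, $\ \mathbb EQ_i\le z+8$, and $1/2\le\hat z_i/2\le\ell_i\le1+1/\eta$.*

*(b) We have $\mathbb E[1/s_i]\le1/(z+8)$. Both $\mathbb E[g_i\mid\ell_i]$ and $(z+8)\,\mathbb E[g_i/s_i\mid\ell_i]$ are at most $\ell_i+50+10D_i$.*

*(c) We have $\sum_{i\ge0}\mathbb E(\ell_i-z-1)_+\le C$ and $\sum_{i\ge0}2^i\,\mathbb E[(D_i-3)_+/\ell_i]\le C$.*

*Proof.* **Step 1. Truncation.** By convexity, $\psi(u)\ge u/h(m)$ for $u>b(m)$. Hence $\mathbb E(\varepsilon^2-b(m))_+\le h(m)$. The variable $Z=(Y_1-Y_2)^2/2$ has mean $\sigma^2$ and is at most $\varepsilon_1^2+\varepsilon_2^2$. Since $m\eta=2b(m)$, we get $\mathbb E(Z-m\eta)_+\le\eta$, which gives the bounds on $z$.

As $\eta\ge2/m$, we have $z\le3m/2$. So $\mathbb EQ_i\le z(1+5/m)\le z+8$. The bounds on $\ell_i$ follow from (3) and $\hat z_i\ge1$. This proves (a).

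**Step 2. Moments.** We have $|U-z|\le m$ and $\operatorname{Var}U\le mz$. Clipping at $1+1/\eta\ge z$ cannot increase the distance to $z$. So for $X\in\{\hat z_i,\bar U_i'\}$,
$$\mathbb E(X-z)^2\le y_i,\qquad\mathbb E(X-z)^4\le3y_i^2+8^{-i}z\le4y_i^2.\tag{6}$$
It follows that $\mathbb P(X<z/2)\le64/z^2$. Since $X\ge1$,
$$\mathbb E\max\{1,z/X\}^2\le68.\tag{7}$$

**Step 3. Calibration.** Let $z'=z+25=\mathbb Es_i$. By Cauchy–Schwarz, (6) and (7), $\mathbb E[(s_i-z')^2/s_i]\le2y_i\sqrt{68}/z\le17$. Therefore
$$\mathbb E\frac1{s_i}=\frac1{z'}+\frac1{z'^2}\,\mathbb E\frac{(s_i-z')^2}{s_i}\le\frac{z'+17}{z'^2}\le\frac1{z+8}.$$
The variables $s_i$ and $\ell_i$ are independent, and $|s_i-\ell_i|\le|\bar U_i'-z|+25+|z-\ell_i|$. Thus $\mathbb E[g_i\mid\ell_i]\le z+50+D_i$.

Also $(z+8)/s_i\le\max\{1,z/\bar U'_i\}$, so Cauchy–Schwarz gives
$$(z+8)\,\mathbb E[g_i/s_i\mid\ell_i]\le z+8+9\sqrt{y_i}+25+|z-\ell_i| .$$
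Since $z\le\ell_i+D_i$, this proves (b).

**Step 4. The two series.** If $\ell_i>z+1$, then $\hat z_i>z$, so the bonus in (3) is at least $y_i^{3/4}/2$. The inequality $(u-a)_+\le u^4/a^3$ for $a>0$ and (6) give
$$\mathbb E(\ell_i-z-1)_+\le\frac{4y_i^2}{(1+y_i^{3/4}/2)^3}\le32\min\{y_i^2,y_i^{-1/4}\}.$$
The $y_i$ form a geometric sequence, so the first series is bounded by a universal constant.

For the second series, put $e=|\hat z_i-z|$. Then $(2^{-i}\hat z_i)^{3/4}\le y_i^{3/4}+1+e$, and so
$$D_i\le\tfrac32e+\tfrac12+\tfrac12y_i^{3/4}+\sqrt{y_i}.$$

If $y_i>1$, Cauchy–Schwarz, (6) and (7) bound the $i$-th term by $C2^iy_i^{3/4}/z=Cy_i^{-1/4}$.

If $y_i\le1$, then $(D_i-3)_+\le\frac32e\,\mathbb I\{e>2/3\}$. Moreover $z\le\hat z_i(1+e)$, so $1/\ell_i\le2(1+e)/z$. The $i$-th term is then at most $C2^i\,\mathbb Ee^4/z\le Cy_i$. Summing the two geometric series proves (c). ∎

### A.2. Allocation Performance

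*Proof of Lemma 1.* We omit the round index. An arm index refers to the current level of that arm.

**Step 1. Error of one round.** Given the past, $k_t$ has law $\lambda$. By (5), $\tilde\theta_t$ has conditional mean $\sum_kv_k\mu_k=\theta$. Bounding the conditional variance of its random term by the second moment gives
$$5\,\mathbb E\|\tilde\theta_t-\theta\|_W^2\le\eta\,\mathbb E\sum_k\|v_k\|_W^2\frac{Q_k}{\lambda_k}.$$
Next, $r_k-s_kI_k=\big(\langle s-\ell,I\rangle\bar\lambda_k+(\ell_k-s_k)I_k\big)_+$. These terms sum to at most $\sum_k|s_k-\ell_k|I_k$. Hence $\sum_jr_j\le\langle g,I\rangle$. Together with $r_k\ge s_kI_k$, this yields
$$5\,\mathbb E\|\tilde\theta_t-\theta\|_W^2\le\eta\,\mathbb E\sum_k\frac{\|v_k\|_W^2}{I_k}\cdot\frac{Q_k\langle g,I\rangle}{s_k}.\tag{8}$$

**Step 2. Independence.** Let $\mathcal D$ be the $\sigma$-field generated by the $U$-lists, the coins, and the independent uniform variables used to draw from $\bar\lambda$. Only heads lead to recorded rounds, and $\bar\lambda$ is a function of $\ell$. By induction on $t$, the levels and the vectors $\ell$, $I$ and $v_k$ are $\mathcal D$-measurable.

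The other $2K$ lists are independent of $\mathcal D$ and of each other. Expand
$$\frac{Q_k\langle g,I\rangle}{s_k}=Q_k\frac{g_k}{s_k}I_k+\frac{Q_k}{s_k}\sum_{j\ne k}g_jI_j .$$
By Lemma 2(a) and (b), the expectation of this quantity given $\mathcal D$ is at most $\sum_j(\ell_j+50+10D_j)I_j$, whatever $k$ is. By (5), $\sum_k\|v_k\|_W^2/I_k=\operatorname{tr}(WV(I))\le1$. So (8) becomes
$$5\,\mathbb E\|\tilde\theta_t-\theta\|_W^2\le\mathbb E\Big[\eta\langle\ell,I\rangle+80\eta\sum_kI_k+10\eta\sum_k(D_k-3)_+I_k\Big].\tag{9}$$
We bound the three terms in turn, writing $h=h(m)$.

**Step 3. Optimism.** By the choice of $I$ and (1),
$$\eta\langle\ell,I\rangle\le F(\eta\ell)+\eta\bar F\le F(\eta\ell)+2\omega(h).\tag{10}$$
The first series in Lemma 2(c) gives $\mathbb E\ell_k\le z_k+C$, even though the level is random. Hence $\mathbb E[\eta\ell_k]\le\sigma_k^2+C\eta$. By Jensen's inequality and (1),
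$$\mathbb EF(\eta\ell)\le F(\sigma^2+C\eta\mathbf 1)\le F(\sigma^2)+C\omega(h).$$

**Step 4. Total information.** By Lemma 2(a), $p=\eta\ell-h\mathbf 1$ lies in $[0,2]^K$. Since $I$ is feasible, $F(p)\le\langle p,I\rangle=\eta\langle\ell,I\rangle-h\sum_kI_k$. Using (10) and homogeneity,
$$h\sum_kI_k\le F(p+h\mathbf 1)-F(p)+2\omega(h)\le4\omega(h).$$

**Step 5. Exploration.** By (10) and $\eta\le2$, we have $\eta\langle\ell,I\rangle\le(1+2\eta)\bar F\le5\bar F$. Thus $\eta I_k\le5\bar F\bar\lambda_k/\ell_k$.

Given the past, the round is recorded for arm $k$ with probability $\bar\lambda_k/2$. At most $2^im$ rounds are recorded for an arm while it is at level $i$. Summing over rounds, with the series on the right taken for arm $k$,
$$\sum_t\mathbb E[\eta(D_k-3)_+I_k]\le10\bar F\sum_{i\ge0}2^im\,\mathbb E\frac{(D_i-3)_+}{\ell_i}\le C\bar Fm .$$
Inserting Steps 3–5 into (9) proves the lemma. ∎

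### A.3. Regret Bound

*Proof of Theorem 1.* The errors $\tilde\theta_t-\theta$ are martingale differences. So $\hat\theta$ is unbiased and
$$\mathbb E\|\hat\theta-\theta\|_W^2=N^{-2}\sum_t\mathbb E\|\tilde\theta_t-\theta\|_W^2 .$$
We have $5N\ge n-9Km\ge n/2$. Hence $F(\sigma^2)/(5N)\le F(\sigma^2)/n+18\bar FKm/n^2$, and Lemma 1 gives the first claim.

For the second claim, use the minimizer in (2) if it is at most $n/(20K)$. Otherwise $\Delta_n\ge\bar F/20$, and $m=1$ gives the value $\omega(1)+\bar FK/n\le60\Delta_n$. ∎

*Proof of Corollary 1.* We first show that
$$\Delta_{n'}\le2\sqrt{n/n'}\,\Delta_n\qquad(K\le n'\le n).\tag{11}$$
Let $m$ be optimal for $n$, and put $a=\sqrt{n/n'}$ and $m'=\lceil m/a\rceil$. Then $h(m')\le ah(m)$, so $\Delta_{n'}\le a\Delta_n+\bar FK/n'$. By (1) and $h(m)\ge1/m$, we have $\Delta_n\ge\bar F\sqrt{K/n}$. So the last term is at most $a\Delta_n$, which proves (11).

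Run fresh copies of C-AS in epochs of lengths $n_j=20K2^j$, $j\ge0$, with $m_j$ chosen as in the proof of Theorem 1. At time $n$, average all $N$ estimates $\tilde\theta_t$ completed so far.

The epochs begun have total length at most $3n$. Thus $n-5N\le4+5K\sum_jm_j\le4+3n/4$, so $5N\ge n/20$. Applying Lemma 1 in each epoch bounds the regret by $Cn^{-2}\sum_jn_j\Delta_{n_j}$. This is at most $C\Delta_n/n$, by (11) and because $\Delta_n$ is nonincreasing. ∎

## Appendix B. Geometry of the Oracle

In this appendix constants may depend on the problem.

*Proof of Proposition 1.* (i) Let $I$ be feasible, with vectors $v_k$ as in (5). Put $I'_k=(1/I_k+\sqrt\eta)^{-1}$. By the Gauss–Markov theorem,
$$V(I')\preceq\sum_kv_kv_k^\top/I_k'=V(I)+\sqrt\eta\sum_kv_kv_k^\top .$$
The $v_k$ are bounded, so $\Phi(V(I'))\le1+C\sqrt\eta$. Since $I'_k\le\min\{I_k,\eta^{-1/2}\}$,
$$F(p+\eta\mathbf 1)\le(1+C\sqrt\eta)\big(\langle p,I\rangle+K\sqrt\eta\big).$$
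Taking the infimum over $I$ proves (i).

(ii) Take $B,j,k,W$ as in (4). On $B$ we have $V(I)=\sum_iu_iu_i^\top/I_i$. So $F_B(ae_j)=a\|u_j\|_W^2$, and every feasible $I$ satisfies $\|u_j\|_W^2/I_j+\|u_k\|_W^2/I_k\le1$. By Cauchy–Schwarz,
$$F_B(ae_j+\eta e_k)-F_B(ae_j)\ge2\sqrt{a\eta}\,\|u_j\|_W\|u_k\|_W.\tag{12}$$

Every arm $l$ satisfies $x_lx_l^\top\preceq C\sum_{i\in B}x_ix_i^\top$. So information $I_l$ on an arm outside $B$ can be replaced by information $CI_l$ on each arm of $B$. Therefore $F=F_B$ whenever the variances on $B$ are at most $a=1/(Cd)$ and all others are at least $1$. Now (12) gives $\omega(\eta)\ge c\sqrt\eta$ for $\eta\le a$. Monotonicity extends this to $\eta\le1$.

(iii) Let $j\in B$ be essential, and let $W$ attain $\Phi(u_ju_j^\top)$. Let $k$ be any arm with $x_k^\top u_j\ne0$. Replacing $j$ by $k$ gives a basis in which the dual vector of $k$ is a multiple of $u_j$.

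Since (4) fails, $W$ annihilates the other dual vectors of this basis, which span $x_k^\perp$. So $W$ is a positive multiple of $x_kx_k^\top$. This holds for $k=j$ too, so $x_k$ is parallel to $x_j$. This proves the first assertion.

In the coordinates of $B$, the matrix $\sum_kI_kx_kx_k^\top$ is therefore block diagonal. Each essential $j$ forms a $1\times1$ block, equal to the sum of $\kappa^2I_k$ over the arms with $x_k=\kappa x_j$. Every $W$ vanishes on the remaining block. The cheapest cost per unit of the $j$-th entry is $\tilde p_j$, so $F(p)=F_B(\tilde p)$. ∎

The next lemma shows that $\omega$ is attained, up to a constant, by one noiseless arm of one basis.

**Lemma 3.** *If the problem is not scalar, there are a basis $B$ and $c>0$ with the following property. For each $\eta\in(0,1]$ there are $k\in B$ and $p\in[0,1]^B$ with $p_k=0$, $F_B(p)\ge c$ and*
$$F_B(p+\eta e_k)-F_B(p)\ge c\,\omega(\eta).$$
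*Moreover, $t\mapsto F_B(p+t^2e_k)$ is convex on $[0,\infty)$.*

*Proof.* For a coupled problem, take $p=e_j$ and use (12) with Proposition 1(i).

Otherwise, let $B$ have two essential arms. By Proposition 1(iii) and concavity,
$$\omega(\eta)\le C\sup_{p\in[0,1]^B}\{F_B(p+\eta\mathbf 1)-F_B(p)\}.$$
Adding $\eta$ one coordinate at a time, we find $k$ and $p\in[0,2]^B$ such that $G(p):=F_B(p+\eta e_k)-F_B(p)\ge c\,\omega(\eta)$. By concavity, setting $p_k=0$ does not decrease $G$. We also set the inessential coordinates to zero.

If now $p=0$, replace it by $e_j$ for an essential $j\ne k$. This does not decrease $G$, because $F_B$ is superadditive.

If $p\ne0$, replace it by $tp$ with $t=1/\max_jp_j\ge1/2$. Homogeneity, monotonicity and concavity give $G(tp)\ge\min\{1,t\}G(p)$.

In both cases some essential coordinate of $p$ equals $1$, so $F_B(p)\ge c$.

Finally, $F_B(\sigma^2)$ is the infimum of $\Phi(\sum_j\sigma_j^2u_ju_j^\top/\lambda_j)$ over positive probability vectors $\lambda$. This expression is jointly convex in $(\sigma,\lambda)$, so its infimum is convex in $\sigma$. ∎

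## Appendix C. Proofs of the Lower Bounds

We hide a rare outcome in an otherwise noiseless arm, a device that goes back to Bahadur and Savage [5] (see also [8]). Pulls of this arm are wasted when the outcome is absent and are needed when it is present. Because the estimator is arbitrary, we must also show that the waste cannot be recovered on the other arms.

### C.1. Basic Tools

Let $P_0$ put mass $2/3$ at $0$ and mass $1/6$ at each of $\pm\sqrt3$. For $|a|\le1/4$, let $P_a$ have density
$$\rho_a(x)=1+ax+a^2(x^2-1)/2\ge1/2$$
with respect to $P_0$. The law $P_a$ has mean $a$ and variance $1$, and its centered values are bounded by $2$.

Since $x^3=3x$ on the support, $\partial_a\rho_a=(x-a)\rho_a+a^3(x^2-1)/2$. Under $P_0$, the function $(x-a)(x^2-1)$ has mean $0$ and $(x^2-1)^2$ has mean $2$. Hence the Fisher information and the Kullback–Leibler divergence satisfy
$$\mathcal I(a)\le1+a^6,\qquad\mathrm{KL}(P_0,P_a)\le\int\frac{(\rho_a-1)^2}{\rho_a}\,dP_0\le3a^2.\tag{13}$$

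We use the van Trees inequality [13]. Suppose a real parameter has an absolutely continuous prior density on a compact interval, vanishing at the endpoints, with Fisher information $J$. If the data have a smooth likelihood with Fisher information $\mathcal I$, then every estimator has Bayes quadratic risk at least $1/(\mathbb E\mathcal I+J)$. The density $w^{-1}\cos^2(\pi a/(2w))$ on $[-w,w]$ has $J=\pi^2/w^2$.

### C.2. The Main Inequality

Fix a basis $B$ and change coordinates so that $x_j=e_j$ for $j\in B$. If $K=d$, put $c_0=1/16$. If $K>d$, put $\tau=1/(4\max_k\|x_k\|_1)$ and $c_0=\tau^2/(4d)$.

**Lemma 4.** *Let $n\ge d\ge2$, $m\ge2$ and $0<\eta\le c_0h(m)$. Let $S\subset B$ be nonempty, with $|S|=1$ if $K>d$. Let $p\in[0,c_0]^B$ vanish on $S$, with $f=F_B(p)>0$. Suppose that for some $\gamma\in[1/2,1]$, some $\zeta\in[96m/n,\,1/|S|]$ and all $A\subseteq S$,*
$$\Big(\frac{F_B(p+\eta\mathbf 1_A)}f\Big)^\gamma\le1+\zeta|A|,\qquad\Big(\frac{F_B(p+16\eta\mathbf 1_A)}f\Big)^\gamma\ge1+4\zeta|A|.\tag{14}$$
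*Then, with $E_n=160\,n^{1/4}d^{3/4}$,*
$$R_n^*\ge\frac f{n^2}\Big(\frac{|S|m}{192}-3E_n\Big).$$

*Proof.* Fix a strategy and write $R_n(\mathcal A)=f\delta/n$. The noiseless instance shows that $\delta\ge0$. Since $|S|m\le n$, we may assume $\delta\le1$.

**Step 1. The priors.** For $A\subseteq S$, define a prior $\Pi_A$ on instances, with independent coordinates $\theta_j$. Let $w=(d/n)^{1/8}/4$ and $\beta=\sqrt{\eta/m}$.

- If $p_j>0$, draw $a_j$ from the cosine prior on $[-w,w]$. Arm $j$ returns $\sqrt{p_j}$ times a sample of $P_{a_j}$, so $\theta_j=\sqrt{p_j}\,a_j$.
- If $j\in A$, draw a uniform sign $\xi_j$. Arm $j$ returns $\xi_j\sqrt{m\eta}$ with probability $1/m$ and $0$ otherwise. So $\theta_j=\xi_j\beta$, and the variance is at most $\eta$.
- Every other arm of $B$ returns $0$.
- An arm $k\notin B$ returns $x_k^\top Y^\dagger$. Here $Y^\dagger$ is a fresh vector with independent coordinates, and $Y_j^\dagger/\tau$ has law $P_{\theta_j/\tau}$. This is well defined because $|\theta_j|\le\tau/4$.

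The arms outside $A$ have noise bounded by $1$. For an arm in $A$, convexity gives
$$\mathbb E\psi(\varepsilon^2)\le\psi(c_0b(m))/m+\psi(c_0)\le3c_0\le1 .$$
So all these instances satisfy Assumption 1.

We include the vectors $Y^\dagger$ in the history. Let $t_j^A$ be the expected number of pulls of $j\in B$ under $\Pi_A$, and let $t_0^A$ be that of all arms outside $B$. Put $t_S^A=\sum_{j\in S}t_j^A$.

The likelihood factorizes over the coordinates of $\theta$, so the posterior is a product measure. Let $s_j$ denote, in this proof, the expected posterior variance of $\theta_j$. For each $W$, the Bayes risk of any estimator is at least $\operatorname{tr}(W\operatorname{diag}s)$. Since $F\le F_B$,
$$n\,\Phi(\operatorname{diag}s)\le F_B(p+\eta\mathbf 1_A)+f\delta.\tag{15}$$

**Step 2. The noisy arms.** Let $p_j>0$. Apply the van Trees inequality to $\theta_j$, with the other coordinates and the strategy's randomization revealed. The scores of successive observations are martingale differences, so their informations add. By (13),
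$$\frac{p_j}{s_j}\le(1+w^6)\,t_j^A+\frac{2p_j}{\tau^2}\,t_0^A+\frac{\pi^2}{w^2},$$
where the middle term is absent if $K=d$. We have $2\sum_jp_j/\tau^2\le1/2$ and $nw^6+\pi^2d/w^2\le E_n$. Hence
$$\sum_{j:\,p_j>0}\frac{p_j}{s_j}\le n+E_n-t_S^A-t_0^A/2.\tag{16}$$

**Step 3. The hidden outcomes.** Let
$$A'=\{k\in A:\ t_k^{A\setminus k}+t_0^{A\setminus k}\le m/16\}.$$
For $k\in A'$, let $\mathbb P_0$ be the law of the history under $\Pi_{A\setminus k}$. Let $\mathbb P_\pm$ be its law under $\Pi_A$ given $\xi_k=\pm1$. The chain rule, convexity of the divergence and (13) give
$$\mathrm{KL}(\mathbb P_0,\mathbb P_\pm)\le t_k^{A\setminus k}\log\frac1{1-1/m}+t_0^{A\setminus k}\,\frac{3\beta^2}{\tau^2}\le\frac2m\cdot\frac m{16}=\frac18 .$$
By Pinsker's inequality, $\mathrm{TV}(\mathbb P_+,\mathbb P_-)\le1/2$. The expected posterior variance of $\xi_k$ is
$$\int\frac{2\,d\mathbb P_+\,d\mathbb P_-}{d\mathbb P_++d\mathbb P_-}\ge1-\mathrm{TV}(\mathbb P_+,\mathbb P_-)\ge\frac12 .$$
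Therefore $s_k\ge\eta/(2m)$ for all $k\in A'$.

**Step 4. Comparison with the oracle.** For any $p'\ge0$, the definition of $F_B$ gives
$$F_B(p')\le\Phi(\operatorname{diag}s)\sum_{j:\,p'_j>0}p_j'/s_j$$
whenever the sum is finite. To see this, take $I_j$ proportional to $1/(s_j+\epsilon)$ and let $\epsilon\to0$.

Apply this with $p'=p+16\eta\mathbf 1_{A'}$. By (15), (16) and Step 3,
$$\frac{F_B(p+16\eta\mathbf 1_{A'})}f\le\Big(\frac{F_B(p+\eta\mathbf 1_A)}f+\delta\Big)\Big(1+\frac{E_n+32m|A'|-t_S^A-t_0^A/2}n\Big).$$
Raise both sides to the power $\gamma$ and use (14). The first factor on the right becomes at most $1+\zeta|A|+\delta$, a number in $[1,3]$. For the second factor use $(1+u)^\gamma\le1+\gamma u$. This gives
$$1+4\zeta|A'|\le1+\zeta|A|+\delta+\frac{3E_n+96m|A'|}n-\frac{t_S^A+t_0^A}{4n}.$$
Recall that $96m/n\le\zeta$, and that either $|S|=1$ or $t_0^A=0$. It follows that
$$\sum_{k\in S}\Big(3\zeta\,\mathbb I\{k\in A'\}+\frac{t_k^A+t_0^A}{4n}\Big)\le\zeta|A|+\delta+\frac{3E_n}n.\tag{17}$$

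**Step 5. Averaging.** Let $A$ contain each element of $S$ independently with probability $\varrho=m/(384n\zeta)\le1/2$. Fix $k\in S$ and condition on $A\setminus k$.

If $t_k^{A\setminus k}+t_0^{A\setminus k}\le m/16$, the event $k\in A$ contributes at least $3\varrho\zeta$ to the mean of the $k$-th summand in (17). Otherwise, the event $k\notin A$ contributes at least $(1-\varrho)m/(64n)\ge3\varrho\zeta$.

Taking expectations in (17) gives $3\varrho\zeta|S|\le\varrho\zeta|S|+\delta+3E_n/n$. Since $2\varrho\zeta=m/(192n)$, this is the claim. ∎

### C.3. Regret Bounds

*Proof of Theorem 2.* The upper bound is Theorem 1. For the lower bound, constants may depend on the problem but not on $\psi$.

Given $m\ge2$, apply Lemma 3 with $\eta=c_1h(m)$, where $c_1\le1$ is chosen below. Put
$$\zeta=\frac{F_B(p+\eta e_k)-F_B(p)}{F_B(p)} .$$
Convexity in $\sqrt\eta$ has two consequences. First, $\zeta\le\sqrt\eta\,F_B(\mathbf 1)/F_B(p)$, so $\zeta\le1$ if $c_1$ is small enough. Second, (14) holds with $S=\{k\}$ and $\gamma=1$. By homogeneity, (14) also holds for the pair $(c_0p,c_0\eta)$. Lemma 3 and (1) give $\zeta\ge c_2\,\omega(h(m))$ for some $c_2>0$.

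Now let $m$ be the largest integer with $96m\le c_2n\,\omega(h(m))$. Since $\omega(h(m))\ge\bar F/m$ for every $m$, this integer is at least $c\sqrt n$ for large $n$. Hence $E_n=o(m)$, uniformly in $\psi$, and Lemma 4 gives $R_n^*\ge cm/n^2$. By maximality of $m$,
$$\Delta_n\le\omega(h(m+1))+\bar FK(m+1)/n\le Cm/n .$$
These two inequalities prove the theorem. ∎

*Proof of Theorem 3.* Here all constants are universal. The optimal proportions are proportional to $p_k^\gamma$. So $F(p)=(\sum_kp_k^\gamma)^{1/\gamma}$ and $\bar F=K^{1/\gamma}$. For $\eta\le1$, subadditivity of $u^\gamma$ and convexity of $u^{1/\gamma}$ give
$$\omega(\eta)\le\bar F\big((1+\eta^\gamma)^{1/\gamma}-1\big)\le3\bar F\eta^\gamma .$$
The upper bound now follows from Theorem 1.

For the lower bound, let $|S|=\lfloor K/2\rfloor$, let $p=c_0$ outside $S$, and put $\eta=c_0h(m)$. Then $f\ge\bar F/64$. Since $16^\gamma\ge4$, condition (14) holds with
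$$\zeta=h(m)^\gamma/\lceil K/2\rceil\le1/|S| .$$
Let $m$ be the largest integer with $96Km\le nh(m)^\gamma$, so that $\zeta\ge96m/n$. Since $h(m)^\gamma\ge1/m$ for every $m$, this integer is at least $\lfloor\sqrt{n/(96K)}\rfloor$.

For $n\ge CK$ we therefore have $m\ge2$ and $|S|m/192\ge6E_n$. Lemma 4 gives $R_n^*\ge c\bar FKm/n^2$. By maximality of $m$,
$$h(m+1)^\gamma+K(m+1)/n\le CKm/n ,$$
which completes the proof. ∎
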